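# The kernel CUSUM curve dates a gradual change with worst-case exponent $2/(2\kappa-1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Nicolae (2021) estimate the start of a gradual change from a single curve, their kernel CUSUM statistic plotted against time. We ask how accurate any function of this curve can be. We assume $T$ independent observations, a bounded kernel, a Lipschitz mean embedding and a cusp of order $\kappa\ge4$. Up to logarithms, the known rate for thresholding the curve is $T^{-1/\kappa}$, while the full kernel matrix gives $T^{-1/(\kappa-1)}$. We show that the best worst-case rate available from the curve lies strictly between them, at $T^{-2/(2\kappa-1)}$. An estimator that needs only a bound on the kernel attains this rate. The lower bound holds for a location model with the dot-product kernel, in which the change moves in directions of zero baseline variance. The logarithms in the two bounds also match when early estimates must have probability at most $1/T$.

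## 1 Introduction

A gradual change begins when the distribution of a time-ordered sequence, constant until then, starts to move continuously. The starting time $\rho^*$ is hard to estimate, because the first affected observations barely differ from the earlier ones.

Vogt and Dette (2015) proposed a general two-stage approach. One first computes, for each time $u$, a CUSUM measure of how much the data vary on $[0,u]$. One then decides where this curve starts to rise. Nie and Nicolae (2021) built the curve from a kernel, so that the changing feature need not be specified. They read it with a threshold rule or with a "max-gap" rule that looks for its elbow. The two rules perform differently on the same curve, which raises the question of how much a better second stage could gain.

We answer this question for independent data, bounded kernels and Lipschitz changes. Let $\kappa$ be the order at which the population curve leaves zero; a linear onset has $\kappa=4$. Ignoring logarithms, the rates are as follows.

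| Information used | Error | $\kappa=4$ |
|---|---|---|
| Threshold on the curve (earlier work) | $T^{-1/\kappa}$ | $T^{-1/4}$ |
| **Best function of the curve, worst case** | $T^{-1/(\kappa-1/2)}$ | $T^{-2/7}$ |
| Weighted scan of the kernel matrix | $T^{-1/(\kappa-1)}$ | $T^{-1/3}$ |

Both bounds for the middle row are proved here. A better reading of the curve improves the known rate by a power of $T$. Forming the curve can lose a further power of $T$, which no second stage recovers. The lower bound uses the dot-product kernel and a singular baseline covariance, and it holds even when all $T$ values of the curve are known exactly.

## 2 Problem Statement

Let $Y_{t,T}\sim P_{t/T}$, $t=1,\dots,T$, be independent, where $(P_u)_{u\in[0,1]}$ is a weakly continuous path of distributions. The change point is $\rho^*=\sup\{u:P_v=P_0\text{ for all }v\le u\}$.

Fix a kernel $k(y,y')=\langle\phi(y),\phi(y')\rangle$, with $\phi$ taking values in a separable Hilbert space $\mathcal H$. Put $S_t=\sum_{i\le t}\phi(Y_{i,T})$ and

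$$C(r,l)=T^{-1/2}\Big(S_l-\frac lrS_r\Big),\qquad R_r=\max_{0\le l\le r}\|C(r,l)\|.\tag{1}$$

With split points on the sampling grid, the statistic of Nie and Nicolae is $\widehat{\mathcal D}_T(r/T)=R_r^2/T$. Its population version is

$$\mathcal D(u)=\max_{v\le u}\Big\|\mathcal A(v)-\frac vu\mathcal A(u)\Big\|^2,\qquad \mathcal A(v)=\int_0^v\mu(w)\,dw,\qquad \mu(w)=\mathbb E_{P_w}\phi-\mathbb E_{P_0}\phi .$$

A *curve estimator* is any measurable, possibly randomized, function of $R=(R_1,\dots,R_T)$. It may depend on $k$, on $P_0$ and on all constants in the assumptions below. Our aim is to find the best accuracy of such an estimator.

**Notations.** We write $\Sigma$ for the covariance operator of $\phi(Y)$ under $P_0$. It may be singular. We set $\tau=\lfloor T\rho^*\rfloor$ and

$$h_T=(\log T/T^2)^{1/(2\kappa-1)},\qquad h_T'=(\log T/T)^{1/(\kappa-1)}.$$

The letters $c$ and $C$, without arguments, denote positive constants that may change from line to line.

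## 3 Methodology

**Existing estimators.** Both rules of Nie and Nicolae compare $R_r^2$ with a line whose slope has order $\log T$. They prove consistency for the two rules, and rates for limiting versions of them (their Theorems 4.10, B.1 and B.3). The threshold rule has delay of order $(\log T/T)^{1/\kappa}$. The max-gap rule has a smaller delay, but its early error is bounded only by $O_p(1/\log T)$. For any nonrandom slope, both are curve estimators.

**What the curve records.** The following calculation is heuristic. At time $\rho^*+h$, the accumulated change is a vector $x$ with $\|x\|^2$ of order $Th^\kappa$. While $x$ is small, the maximum in (1) stays at a split $v$ chosen by the earlier noise, where the contrast is a random vector $Z$. Hence

$$R_r^2-R_\tau^2\approx-2v\langle Z,x\rangle+v^2\|x\|^2+O_p(\sqrt h).\tag{2}$$

A threshold on the height of the curve waits until $\|x\|$ has order one. An increment of the curve only has to exceed $\sqrt h$. The quadratic term does so once $Th^\kappa\gg\sqrt h$, which gives the exponent $2/(2\kappa-1)$.

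**Proposed estimator.** Suppose that $k(y,y)\le M^2$, and let $\theta(n)=10M\sqrt{n\log T/T}$. We stop when the curve first moves faster than stationary noise allows:

$$\tilde\rho=T^{-1}\min\{r:\ |R_r-R_{r'}|>\theta(r-r')\text{ for some }1\le r'<r\}.\tag{3}$$

The minimum of the empty set is taken to be $T$. The absolute value matters, because the linear term in (2) can push the curve down. Given the curve, (3) takes $O(T^2)$ operations and uses neither $\kappa$ nor any eigenvalue.

**A benchmark.** For comparison we use a standard weighted scan, which needs more of the kernel matrix than the curve retains:

$$\bar\rho=T^{-1}\min\{r:\ \|C(r,l)\|>\theta(r-l)\text{ for some }l<r\}.\tag{4}$$

## 4 Theory

**Assumption 1.** $k(y,y)\le M^2$ almost surely under every $P_u$.

**Assumption 2.** $\|\mu(u)-\mu(v)\|\le\Lambda|u-v|$ for all $u,v$.

**Assumption 3.** $\rho^*\in[s_0,1-s_0]$, and $\mathcal D(\rho^*+s)\ge ms^\kappa$ for $0\le s\le s_0$.

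Fix $k$, $P_0$ and positive constants $M,\Lambda,m,s_0,\kappa$. Let $\mathcal P$ be the class of paths that start at $P_0$ and satisfy Assumptions 1–3.

*Remark* 4.1. A change satisfying Assumptions 1–4 of Nie and Nicolae belongs to such a class. Our Assumption 2 gives $\mathcal D(\rho^*+s)=O(s^4)$, so necessarily $\kappa\ge4$.

**Upper bound.** The first result holds for every bounded kernel.

**Theorem 4.2.** *Let $T\ge2$.*

*(1) Under Assumption 1, $\mathbb P(\tilde\rho<\rho^*)\le1/T$ and $\mathbb P(\bar\rho<\rho^*)\le 1/T$.*

*(2) Uniformly over $\mathcal P$, we have $\tilde\rho-\rho^*=O_p(h_T)$ and $\bar\rho-\rho^*=O_p(h_T')$.*

*(3) Fix $\sigma>0$. Uniformly over the paths in $\mathcal P$ for which $\langle e,\Sigma e\rangle\ge\sigma^2\|e\|^2$ on the span of $\{\mu(u)\}$, we have $\tilde\rho-\rho^*=O_p(h_T')$.*

*Remark* 4.3. The direction of the change may rotate in $\mathcal H$, so the two signal terms in (2) could cancel. The main step of the proof shows that this has vanishing probability.

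**Lower bound.** Fix $\kappa\ge4$, and put $\beta=\kappa/2-1$ and $J=2^{\lceil\kappa\rceil-1}-1$. We use the dot-product kernel on $\mathbb R^J\times\mathbb C=\mathbb R^{J+2}$, which is $\mathbb R^9$ when $\kappa=4$. The data follow the location model

$$Y_{t,T}=\big(\Gamma^{1/2}\zeta_t,\ \mu(t/T)\big),\qquad\Gamma=\operatorname{diag}(1,2,\dots,J).\tag{5}$$

The $\zeta_t$ are i.i.d. on the unit ball of $\mathbb R^J$, with density $p(z)\propto\exp\{-1/(1-\|z\|^2)\}$. Let $f(s)=s^{\beta+\mathrm i\pi/\log2}$ for $s>0$, and $f(s)=0$ otherwise. We compare two mean functions.

- *Model 0* has $\mu(u)=f(u-1/2)$, so $\rho^*=1/2$.
- *Model 1* depends on an integer $N$. Put $h=N/T$ and $\tau=\lfloor T/2\rfloor-N$. Its mean is $\mu(u)=f(u-1/2)+b(u-\tau/T)$, so $\rho^*=\tau/T$.

Here $b$ vanishes outside $[0,h]$, and on that interval

$$b(s)=f(s)\chi(s/h)-f(h-s)\chi(1-s/h),\qquad\chi(x)=\min\{1,(2-4x)_+\}.$$

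**Theorem 4.4.** *For this kernel and baseline, there are constants $M,\Lambda,m,s_0$ for which the following holds. For every $\epsilon>0$ there are $c>0$ and $T_0$ such that, for $T\ge T_0$, $\alpha\in[1/T,1/4]$ and*

$$\Delta=c\,\big(\log(1/\alpha)/T^2\big)^{1/(2\kappa-1)},$$

*every curve estimator $\rho'$ satisfies*

$$\sup_{\mathcal P}\mathbb P(\rho'<\rho^*-\Delta)\le\alpha\quad\Longrightarrow\quad\sup_{\mathcal P}\mathbb P(\rho'\ge\rho^*+\Delta)\ge1-\sqrt\alpha-\epsilon .$$

Taking $\alpha=\epsilon=1/4$, and then $\alpha=1/T$, gives the following.

**Corollary 4.1.** *On the class of Theorem 4.4, for large $T$:*

*(1) Every curve estimator has $\sup_{\mathcal P}\mathbb P\big(|\rho'-\rho^*|\ge cT^{-2/(2\kappa-1)}\big)\ge1/4$.*

*(2) Among curve estimators with $\sup_{\mathcal P}\mathbb P(\rho'<\rho^*)\le1/T$, the optimal worst-case delay in probability has exact order $h_T$, and $\tilde\rho$ attains it.*

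*Remark* 4.5. The proof uses only Models 0 and 1. Both are bounded and locally stationary, and in both $\mathcal D(\rho^*+s)/s^\kappa$ has a positive limit as $s\downarrow0$. The change moves in directions of zero baseline variance. The eigenfunction expansion of Nie and Nicolae omits such directions, but their statistic is defined without that expansion, and their string experiment also leaves the support of $P_0$. By Theorem 4.2(3), no example with baseline variance bounded below along the change could give this lower bound.

*Remark* 4.6. The difficulty is that the curve reveals more than its height. Its increments estimate the local variance, which is proportional to $\langle Z,\Sigma Z\rangle$. The fluctuations of that variance in turn reveal higher moments $\langle Z,\Sigma^jZ\rangle$. We use $J$ distinct eigenvalues to raise $\|Z\|^2$ while leaving the first several of these moments almost unchanged.

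## 5 Related Work

**Curve-based estimators.** Vogt and Dette (2015, Theorem 5.3) obtain, in our parametrization, the rate $T^{-1/\kappa}$ up to a slowly diverging factor. Hoffmann, Vetter and Dette (2018) apply the same strategy to jump processes. Hušková, Neumeyer and Selk (2026) derive rates for gradual change estimators in nonparametric regression. These results concern particular estimators. We know of no earlier lower bound for all functions of such a curve.

**Estimators using the full data.** The rate $T^{-1/(2\beta+1)}=T^{-1/(\kappa-1)}$ is familiar from scalar regression (Raimondo, 1998; Mallik, Banerjee and Sen, 2013). Scale-dependent thresholds are standard (Dümbgen and Spokoiny, 2001), and Bastian and Dette (2025) use them for gradually varying means. We claim no novelty for the benchmark (4).

**Proof techniques.** Bounding a delay by a change of measure follows Lai (1998). Steering one process onto another at a likelihood cost is known as coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006). Lemma 3 is a multiscale relative of the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987). The ingredient specific to our problem is the triangular system of moments in Section A.7.

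## 6 Discussion

Under our assumptions, the worst-case exponent of the kernel CUSUM curve is $2/(2\kappa-1)$. The loss relative to the full data occurs when the unweighted maximum is taken in (1), since weighting the contrasts first, as in (4), avoids it.

Two questions remain open. We have not proved the lower bound for the RBF kernel. Also, without the constraint on early estimates, our bounds differ by the factor $(\log T)^{1/(2\kappa-1)}$. The constant in (3) was chosen for the proof, and we make no claim about small samples.

# A Technical Proofs

**Notations.** Contrasts do not change when a constant is subtracted from $\phi$. We therefore write $S_t=W_t+A_t$, where $W_t$ is the sum of the centered features and $A_t=\sum_{i\le t}\mu(i/T)$. Let $C^W$ be the contrast (1) formed from $W$. For $l\le\tau$, put

$$Z_l=C(\tau,l),\qquad X_l=\|Z_l\|^2,\qquad\Psi(x)=\max_{l\le\tau}\Big\|Z_l-\frac l\tau x\Big\|.$$

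Let $l^*$ be the smallest maximizer of $X_l$.

We use three published facts.

- Independent centered Hilbert-valued vectors of norm at most $a$ satisfy $\mathbb P(\|\sum_{i\le n}\xi_i\|\ge x)\le2e^{-x^2/(2na^2)}$ (Pinelis, 1994, Theorem 3.5).
- Donsker's theorem holds for i.i.d. square-integrable vectors in a separable Hilbert space (Kuelbs, 1973).
- A continuous Gaussian process on a $\sigma$-compact metric space almost surely has at most one maximizer, if its increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6).

## A.1 Technical Lemmas

**Lemma 1.** *Let $(Z,B)$ be a Brownian bridge on $[0,1]$ with values in $\mathcal H\times\mathbb R$, with neither component identically zero. Then $\|Z\|$ almost surely has a unique maximizer $v^*\in(0,1)$, and $\mathbb P(B(v^*)=yv^*)=0$ for every $y\in\mathbb R$.*

**Lemma 2.** *Fix $k$ and $P_0$ satisfying Assumption 1, with $\Sigma\ne0$, and let $\liminf\tau/T>0$. Let $x=x_T$ be nonrandom, with $\|x\|\to0$ and $\sqrt T\|x\|\to\infty$. Put $s_T=\|x\|^2+\langle x,\Sigma x\rangle^{1/2}$. If $\epsilon_T=o(s_T)$, then $\mathbb P(|\Psi(x)-\Psi(0)|\le\epsilon_T)\to0$.*

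**Lemma 3.** *In model (5), let $\tau/T\to1/2$ and fix $a\in(0,1)$. With probability tending to one,*

$$X_{l^*}-X_l\ge T^{-a}\sqrt{|l-l^*|/T}\quad\text{for all }l\le\tau .$$

**Lemma 4.** *Put $H=T^2h^{2\kappa-1}$. For every $\epsilon>0$ there are $C$ and $T_0$ such that, if $T\ge T_0$ and $1/\log T\le H\le\log T$, then every measurable $\varphi:\mathbb R^T\to[0,1]$ satisfies*

$$\mathbb E_1\varphi(R)\le\epsilon+e^{C(H+\sqrt H)}\,\mathbb E_0\varphi(R).$$

*The subscripts refer to Models 0 and 1.*

## A.2 Proof of Theorem 4.2

**Early estimates.** Let $\mathcal E$ be the event that $\|W_r-W_l\|\le5M\sqrt{(r-l)\log T}$ for all $l<r$. The centered features have norm at most $2M$, so the bound always holds when $r-l=1$. Pinelis's inequality gives $\mathbb P(\mathcal E^c)\le T^2T^{-25/8}\le1/T$. For $l\le r'\le r$,

$$\sqrt T\,C^W(r,l)=-(W_r-W_l)+\frac{r-l}rW_r,$$

$$\sqrt T\,\{C^W(r,l)-C^W(r',l)\}=-\frac lr(W_r-W_{r'})+\frac{l(r-r')}{rr'}W_{r'}.$$

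Hence, on $\mathcal E$,

$$\|C^W(r,l)\|\le\theta(r-l),\qquad\|C^W(r,l)-C^W(r',l)\|\le\theta(r-r').\tag{6}$$

For $r'<r\le\tau$ we have $C=C^W$, and (6) gives $|R_r-R_{r'}|\le\theta(r-r')$. Neither rule stops by time $\tau$, which proves (1).

**Choice of a test time.** Take any sequence of paths in $\mathcal P$ and any $K_T\to\infty$ with $K_T\le\log T$. Let $h=K_Th_T$ or $h=K_Th_T'$, according to the claim being proved. It suffices to show that the rule stops by time $\rho^*+h$ with probability tending to one.

Put $a=\frac13(mTh^\kappa)^{1/2}$. In both cases $a\to0$ and $a\sqrt T\to\infty$. By Assumption 3, some $v\le\rho^*+h$ has $\|\mathcal A(v)\|\ge\frac12\sqrt m\,h^{\kappa/2}$. By Assumption 2, $\|A_{\lfloor Tv\rfloor}-T\mathcal A(v)\|=O(1)$. For large $T$, the first $r$ with $\|A_r\|\ge a\sqrt T$ therefore satisfies

$$\tau<r\le T(\rho^*+h),\qquad\max_{l\le r}\|A_l\|\le2a\sqrt T.$$

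Write $\theta=\theta(r-\tau)=O(\sqrt{h\log T})$. Then $a/\theta\to\infty$ in both cases, and $a^2/\theta\to\infty$ when $h=K_Th_T$. Set $x=\tau A_r/(r\sqrt T)$, whose norm has order $a$. On $\mathcal E$, (6) gives

$$\Big\|C(r,l)-\Big(Z_l-\frac l\tau x\Big)\Big\|\le\theta\quad(l\le\tau),\qquad\|C(r,l)\|\le4a+\theta\quad(\tau<l\le r).\tag{7}$$

**Delay.** Taking $l=\tau$ in (7) gives $\|C(r,\tau)\|\ge\|x\|-\theta>\theta$ for large $T$. This proves the claim for $\bar\rho$. It also proves the claim for $\tilde\rho$ when $\Sigma=0$, because then $R_\tau=0$.

Now let $\Sigma\ne0$. By Donsker's theorem, $R_\tau=\Psi(0)$ is bounded away from zero in probability. So (7) gives $|R_r-\Psi(x)|\le\theta$ with probability tending to one. In part (2) we have $s_T\ge ca^2$, and in part (3) we have $s_T\ge c\sigma a$. In each case $\theta=o(s_T)$. Lemma 2, with $\epsilon_T=2\theta$, shows that $|R_r-R_\tau|>\theta$ with probability tending to one. ∎

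## A.3 Proof of Theorem 4.4

**The two models belong to $\mathcal P$.** Since $\beta\ge1$, both means are bounded and Lipschitz, uniformly in $h$. Take $s_0=1/4$. Choosing $v=\rho^*$ in the definition of $\mathcal D$ gives $|\mathcal A(u)|\le4\sqrt{\mathcal D(u)}$. Therefore

$$\max_{v\le u}|\mathcal A(v)|\le5\sqrt{\mathcal D(u)}.$$

Put $\lambda=\kappa/2+\mathrm i\pi/\log2$, so that $\int_0^sf=s^\lambda/\lambda$. This gives Assumption 3 for Model 0.

In Model 1, $b=f$ on $[0,h/4]$. Also $b(h-s)=-b(s)$, so $b$ integrates to zero. For $u=\rho^*+s$, take $v=\rho^*+s/16$ if $s\le4h$, and $v=u$ otherwise. In both cases $|\mathcal A(v)|\ge(s/16)^{\kappa/2}/|\lambda|$. Thus Assumption 3 holds with $m$ independent of $h$. In both models we also have

$$\mathcal D(\rho^*+s)/s^\kappa\to|\lambda|^{-2}\max_{0\le x\le1}|1-x^\lambda|^2\quad\text{as }s\downarrow0,$$

as stated in Remark 4.5.

**Comparison.** Take $N=\lceil2T\Delta\rceil$, so that $2\Delta\le h\le3\Delta$ for large $T$. If $c\le1/3$, then for large $T$

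$$1/\log T\le H\le(3c)^{2\kappa-1}\log(1/\alpha)\le\log T.$$

Since $\log(1/\alpha)\ge1$, we can choose $c$ so that $C(H+\sqrt H)\le\frac12\log(1/\alpha)$ in Lemma 4.

Let $\varphi(R)$ be the conditional probability, given $R$, that $\rho'<\tau/T+\Delta$. Because $\tau/T+\Delta\le1/2-\Delta$, the hypothesis gives $\mathbb E_0\varphi\le\alpha$. Lemma 4 then gives $\mathbb E_1\varphi\le\epsilon+\sqrt\alpha$, which is the assertion. ∎

## A.4 Proof of Lemma 1

In this proof, $\Sigma$ denotes the covariance parameter of $Z$, and $X=\|Z\|^2$. Apply the Kim–Pollard lemma to $\langle Z(v),w\rangle$. Here $v\in(0,1)$, and $w$ ranges over the nonzero points of the unit ball of $\overline{\operatorname{ran}\Sigma}$, with the weak topology. This shows that $v^*$ is unique.

For $\eta>0$, let $\Omega_\eta$ be the event that

$$v^*\in[3\eta,1-3\eta],\qquad\max X\le1/\eta,\qquad\langle Z,\Sigma Z\rangle\ge\eta\ \text{ on }[v^*-2\eta,v^*+2\eta].$$

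Since $Z(v^*)$ is a nonzero element of $\overline{\operatorname{ran}\Sigma}$, we have $\mathbb P(\Omega_\eta)\to1$ as $\eta\to0$. Fix $\eta$, and divide $[3\eta,1-3\eta]$ into intervals $I=[v_I,v_I']$ of equal length $\epsilon\le\eta$. Let $\bar X$ and $D_I$ be the maximum and the oscillation of $X$ on $I$.

Condition on $(Z,B)$ restricted to $I$, and suppose that $\bar X\le1/\eta$. Let $\vartheta$ be the time elapsed after $v_I'$ until $X\le\bar X$ or $\langle Z,\Sigma Z\rangle\ge\eta$ first fails, capped at $\eta$. By Itô's formula, during this time $X$ has drift $\operatorname{tr}\Sigma-2X/(1-v)\ge-\eta^{-2}$. Its quadratic variation grows at rate $4\langle Z,\Sigma Z\rangle\ge4\eta$.

It follows that $\exp\{\eta^{-3}(X-\bar X)\}$ has drift at least some $c>0$ depending only on $\eta$. This process starts at or above $1-\eta^{-3}D_I$ and stays at most $1$. Optional stopping gives $c\,\mathbb E\vartheta\le\eta^{-3}D_I$, so the conditional probability that $\vartheta=\eta$ is at most $CD_I$.

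By time reversal, the same bound holds to the left of $I$. The two sides are conditionally independent by the Markov property. On $\Omega_\eta\cap\{v^*\in I\}$, both stopping times equal $\eta$. Hence

$$\mathbb P\big(\Omega_\eta,\ v^*\in I\ \big|\ (Z,B)|_I\big)\le CD_I^2 .$$

Gaussian moment bounds give $\mathbb ED_I^4\le C\epsilon^2$, and $B(v_I)$ has a density bounded uniformly in $I$. By Cauchy–Schwarz, for every $\delta>0$,

$$\sum_I\mathbb P\big(\Omega_\eta,\ v^*\in I,\ |B(v_I)-yv_I|\le\delta\big)\le C\sqrt\delta .$$

Let $\epsilon\to0$. Continuity of $B$ and Fatou's lemma give $\mathbb P(\Omega_\eta,\,B(v^*)=yv^*)\le C\sqrt\delta$. Finally let $\delta\to0$, and then $\eta\to0$. ∎

## A.5 Proof of Lemma 2

It suffices to argue along subsequences. We may assume that $\tau/T$ converges and that $\|x\|^2/s_T\to y\in[0,1]$.

Let $\xi$ be a centered feature under $P_0$. The variable $\langle\xi,x\rangle/s_T$ has standard deviation tending to $1-y$. It is bounded by $2M/\|x\|=o(\sqrt T)$, so Lindeberg's condition holds. Pass to a further subsequence on which its covariance with each coordinate of $\xi$ converges. The invariance principles for the two components give tightness, and the multivariate central limit theorem identifies the limit:

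$$\big(Z_{\lfloor v\tau\rfloor},\ \langle Z_{\lfloor v\tau\rfloor},x\rangle/s_T\big)_{v\in[0,1]}\xrightarrow{w}(Z,B).$$

The limit is a Brownian bridge in $\mathcal H\times\mathbb R$, and $B\equiv0$ only if $y=1$.

Let $l_x$ attain the maximum in $\Psi(x)$, and put $G(l)=(l/\tau)^2\|x\|^2-2(l/\tau)\langle Z_l,x\rangle$. Then

$$G(l^*)\le\Psi(x)^2-\Psi(0)^2\le G(l_x).$$

The maximizer $v^*$ of $\|Z\|$ is unique, and $x\to0$. So both $l^*/\tau$ and $l_x/\tau$ converge to $v^*$, jointly with the processes. Therefore

$$\{\Psi(x)^2-\Psi(0)^2\}/s_T\xrightarrow{w}v^*\{yv^*-2B(v^*)\}.$$

The limit is almost surely nonzero. This is clear if $y=1$, and otherwise it follows from Lemma 1. Since $\Psi(x)+\Psi(0)=O_p(1)$, the lemma follows. ∎

## A.6 Proof of Lemma 3

Let $\mathcal G$ be the intersection of $\mathcal E$ with the following events:

1. $1-\|\zeta_t\|^2\ge1/(2\log T)$ for all $t\le T$.
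2. $\|\sum_{t\in I}\nabla\log p(\zeta_t)\|\le|I|^{1/2}\log^3T$ for all intervals $I$.
3. Some coordinate of $Z_{l^*}$ has absolute value at least $1/\log T$.

The first event fails with probability $O(1/T)$. Conditionally on it, the scores are independent, symmetric and bounded by $8\log^2T$, so Pinelis's inequality handles the second. Donsker's theorem handles the third. Thus $\mathbb P(\mathcal G)\to1$.

Fix a power of two $j\le T^{1-a/2}$, and partition the integers into blocks $I$ of length $j$. Let $I^+$ be the set of indices at distance less than $j$ from $I$, and put

$$G_I=\max_{l\in I}X_l-\max_{l\notin I^+}X_l.$$

For a signed coordinate vector $e$, let $E_{I,e}$ be the part of $\mathcal G$ on which

$$l^*\in I,\qquad\langle Z_{l^*},e\rangle\ge1/\log T,\qquad G_I\le T^{-a/2}\sqrt{j/T}.$$

On this event $G_I\ge0$, and $\mathcal E$ implies that $\langle Z_l,e\rangle\ge1/(2\log T)$ on $I^+$. In particular, $I^+$ contains neither $0$ nor $\tau$.

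For $0<s\le\log^{-3}T$, consider the translation of the sample that adds $s\sqrt{j/T}\,(1-\operatorname{dist}(l,I)/j)_+\,e$ to each $Z_l$. It shifts $\zeta_t$ by $\pm s\,\Gamma^{-1/2}e/\sqrt j$ on two intervals of length $j$. On $E_{I,e}$ it has two properties.

First, it multiplies the joint density by at least a constant $c$. Indeed, the first-order change in the log density is $O(s\log^3T)$. The Hessian of $\log p$ is $O(\log^3T)$ along the shifts, so the remainder is $O(s^2\log^3T)$.

Second, it leaves $X_l$ unchanged outside $I^+$ and raises $G_I$ by at least $s\sqrt{j/T}/\log T$. After the translation, all maximizers therefore lie in $I^+$.

Apply the translations with $s=2nT^{-a/2}\log T$, for $1\le n\le K:=\lfloor T^{a/2}/(2\log^4T)\rfloor$. The $K$ images of $E_{I,e}$ are disjoint, because translating by a positive difference of these values moves every point of $E_{I,e}$ out of $E_{I,e}$. An index belongs to $I^+$ for at most three blocks, and there are $2J$ choices of $e$. Hence

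$$cK\sum_{I,e}\mathbb P(E_{I,e})\le6J.$$

Summing over the $O(\log T)$ values of $j$ shows that, with probability tending to one, no $E_{I,e}$ occurs.

Given $l\ne l^*$, take the largest allowed $j$ with $2j-1\le|l-l^*|$. Then $l\notin I^+$ for the block $I$ containing $l^*$, and $j\ge T^{-a/2}|l-l^*|/4$. So $X_{l^*}-X_l>\frac12T^{-3a/4}\sqrt{|l-l^*|/T}$, which proves the lemma. ∎

## A.7 Proof of Lemma 4

We start from a sample of Model 1 and alter its noise at times $\tau+1,\dots,\tau+N$, so that Model 0 produces the same curve. Constants may depend on $\kappa$ and $\epsilon$. Put

$$\gamma=Th^\kappa=\sqrt{Hh},\qquad q=\sqrt h\log T,\qquad\delta=\sqrt{H/N}=\gamma\sqrt T/N.$$

All three tend to zero polynomially fast, because $h=T^{-2/(2\kappa-1)+o(1)}$.

Let $g_n=|A_{\tau+n}|^2/T$ in Model 1, and let $w_n=1-n/N$. The antisymmetry of $b$ gives $|A_{\tau+n}|\le h^\beta\min(n,N-n)$ for $0\le n\le N$. Thus

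$$g_0=g_N=0,\qquad g_n\le\gamma w_n,\qquad|g_{n+1}-g_n|\le2\gamma/N.\tag{8}$$

**Step 1: the past.** Put $\bar\xi=W_{l^*}/l^*$ and

$$z_n=T^{-1/2}\{W_{\tau+n}-(\tau+n)\bar\xi\}\in\mathbb R^J,\qquad0\le n\le N.$$

Then $z_0=-(\tau/l^*)Z_{l^*}$. Apply Donsker's theorem, and Lemma 1 with $B$ a coordinate of $Z$ and $y=0$. For suitable constants, the following hold with probability at least $1-\epsilon/3$:

- $z_0$ lies in a fixed compact set on which no coordinate vanishes;
- $\|\bar\xi\|\le CT^{-1/2}$;
- $R_\tau\ge2c_0$, where $c_0>0$.

Condition on $\zeta_1,\dots,\zeta_\tau$ with these properties. For any other past, we leave the noise unaltered.

**Step 2: moment coordinates.** Define $\Pi=(\Pi_0,\dots,\Pi_{J-1})$ by $\Pi_j(z)=\sum_{i=1}^Ji^jz_i^2$. The Vandermonde matrix is invertible, so $\Pi$ maps each open orthant diffeomorphically onto the same open convex cone. Factor

$$D\Pi(z)\,\Gamma^{1/2}=L(\Pi(z))\,O(z),$$

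where $L$ is lower triangular with positive diagonal and $O$ is orthogonal. If a coordinate of $z$ vanishes, let $O(z)$ be the identity. The smooth function $L$ is the Cholesky factor of

$$D\Pi\,\Gamma\,D\Pi^\top=4\Big(\sum_ii^{\,j+j'+1}z_i^2\Big)_{0\le j,j'<J}.$$

Row $j$ of a Cholesky factor depends only on the leading block with indices $0,\dots,j$. Consequently,

$$\text{if }2j+1<J,\text{ row }j\text{ of }L\text{ depends only on }\Pi_1,\dots,\Pi_{2j+1}.\tag{9}$$

In particular, these rows do not depend on $\Pi_0(z)=\|z\|^2$.

Let $\omega_n=O(z_n)\zeta_{\tau+n+1}$ for $0\le n<N$. By rotation invariance, these variables are i.i.d. with density $p$. Since $\Pi$ is quadratic,

$$\sqrt T\{\Pi(z_{n+1})-\Pi(z_n)\}=\Phi_{z_n}(\omega_n),\qquad\Phi_z(\omega)=L(\Pi(z))\,\omega+Q_z(\omega),$$

where $Q_z(\omega)=-D\Pi(z)\bar\xi+T^{-1/2}\Pi\big(\Gamma^{1/2}O(z)^\top\omega-\bar\xi\big)$. Write $\mathbb B_s$ for the closed ball of radius $s$. For $z$ near $z_0$ we have $\|Q_z\|_{C^1(\mathbb B_3)}\le CT^{-1/2}\le C\delta$.

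**Step 3: the target moments.** The altered walk will have moments $\Pi(z_n)+\eta_n$. Starting from $U_{0,j}=0$, define for $1\le j<J$

$$\eta_{n,0}=g_n,\qquad\eta_{n,j}=w_nU_{n,j},\qquad U_{n+1,j}=U_{n,j}+\frac{[V_n\omega_n]_j}{w_n\sqrt T},$$

where $V_n=L(\Pi(z_n)+\eta_n)-L(\Pi(z_n))$. Note that $\eta_0=\eta_N=0$.

Let $d(j)=\min\{d\ge1:2^d(j+1)>J\}$. This function is nonincreasing, and $d(1)=\lceil\kappa\rceil-2$. If $d(j)\ge2$, then $2j+1<J$ and $d(2j+1)=d(j)-1$. Stop the construction at the first time $\nu\le N$ at which

$$\|z_n-z_0\|>q,\quad\text{or}\quad|U_{n,j}|>\gamma q^{d(j)}\text{ for some }j.$$

Set $\nu=\infty$ if there is no such time.

For $n<\nu$ and $j\ge1$, row $j$ of $V_n$ has norm at most $Cw_n\gamma q^{d(j)-1}$. When $d(j)=1$, this follows from $\|\eta_n\|\le Cw_n\gamma$. When $d(j)\ge2$, it follows from (9). So $U_{n\wedge\nu,j}$ is a martingale with increments at most $CT^{-1/2}\gamma q^{d(j)-1}$.

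By the maximal form of Azuma's inequality, this martingale exceeds its bound with probability at most $2e^{-cq^2/h}=2e^{-c\log^2T}$. The bound on $z_n$ holds on $\mathcal E$ for large $T$. Hence $\mathbb P(\nu\le N)\to0$.

By (9), row $0$ of $V_n$ depends only on the change in $\Pi_1$. For $n<\nu$ its norm is therefore at most

$$C\gamma q^{\kappa-2}=C\delta\sqrt\gamma\,(\log T)^{\kappa-2}\le C\delta.\tag{10}$$

This estimate is the reason for our choice of $J$.

**Step 4: the change of measure.** Put $\tilde z_0=z_0$. For $n<\nu$, suppose inductively that $\tilde z_n$ lies in the orthant of $z_0$ and that

$$\Pi(\tilde z_n)=\Pi(z_n)+\eta_n.\tag{11}$$

Then $\|\tilde z_n-z_n\|\le C\gamma$. To preserve (11), we need an innovation $\tilde\omega_n$ with

$$\Phi_{\tilde z_n}(\tilde\omega_n)=\Phi_{z_n}(\omega_n)+\sqrt T(\eta_{n+1}-\eta_n).\tag{12}$$

For $j\ge1$ we have $\sqrt T(\eta_{n+1,j}-\eta_{n,j})=[V_n\omega_n]_j-\sqrt T\,U_{n+1,j}/N$. The right side of (12) thus equals $L(\Pi(\tilde z_n))\omega_n+Q_{z_n}(\omega_n)+E_n(\omega_n)$, where

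$$E_{n,0}=\sqrt T(g_{n+1}-g_n)-[V_n\omega_n]_0,\qquad E_{n,j}=-\sqrt T\,U_{n+1,j}/N\quad(j\ge1).$$

By (8), (10) and Step 3, the affine map $E_n$ has $C^1(\mathbb B_2)$ norm at most $C\delta$. The matrix $L^{-1}$ is bounded. The contraction principle therefore solves (12) as $\tilde\omega_n=\Theta_n(\omega_n)$, with

$$\|\Theta_n-\mathrm{id}\|_{C^1(\mathbb B_2)}\le C\delta.$$

The map $\Theta_n$ depends only on earlier variables. It is injective on $\mathbb B_2$, and its image contains $\mathbb B_1$. For $n\ge\nu$, let $\Theta_n=\mathrm{id}$.

Set $\tilde\zeta_{\tau+n+1}=O(\tilde z_n)^\top\tilde\omega_n$ and $\tilde z_{n+1}=\tilde z_n+T^{-1/2}(\Gamma^{1/2}\tilde\zeta_{\tau+n+1}-\bar\xi)$. This step has size $O(T^{-1/2})$, so for $n<\nu$ it stays in the orthant. This completes the induction.

Now define

$$\varrho_n^2=\frac{p(\Theta_n(\omega_n))\det D\Theta_n(\omega_n)}{p(\omega_n)},\qquad\mathcal L=\prod_{n<N}\varrho_n^2 ,$$

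with $\mathcal L=1$ for the pasts excluded in Step 1. Let $\tilde R$ be the curve of Model 0 computed from the altered noise. If the $\tilde\omega_n$ were i.i.d. with density $p$, then $\tilde R$ would have its Model 0 law. Changing variables one at a time, starting from the last, gives

$$\mathbb E[\varphi(\tilde R)\,\mathcal L]\le\mathbb E_0\varphi(R).\tag{13}$$

Both $p$ and $(p\circ\Theta_n)\det D\Theta_n$ are probability densities on $\mathbb B_2$. Since $\sqrt p$ is Lipschitz, their squared Hellinger distance is at most $C\delta^2$. Conditionally on earlier variables, this gives

$$\mathbb E(1-\varrho_n)\le C\delta^2,\qquad\mathbb E(1-\varrho_n)^2\le C\delta^2 .$$

On the event $\mathcal G$ of Section A.6, every $\varrho_n$ is at least $1/2$, because $\delta\log^2T\to0$. Then $\log\varrho_n\ge-(1-\varrho_n)-(1-\varrho_n)^2$. Recall that $N\delta^2=H$. By the inequalities of Chebyshev and Markov,

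$$\mathcal L\ge e^{-C(H+\sqrt H)}\tag{14}$$

outside an event of probability at most $\epsilon/3+o(1)$.

**Step 5: the curves agree.** Assume the properties in Step 1, the event $\mathcal E$, that $\nu=\infty$, and the conclusion of Lemma 3 with $a=1/(12\kappa)$. We show that $\tilde R=R$.

By (11), $\tilde z_N=z_N$. The two samples therefore have the same partial sums $S_l$, except possibly for $\tau<l<\tau+N$. In both samples,

$$\max_{0\le n\le N}\|S_{\tau+n}-S_\tau\|/\sqrt T\le C(q+\sqrt\gamma)\le T^{-3a}.\tag{15}$$

*Times $r\le\tau$.* The data are identical.

*Times $r=\tau+n\le\tau+N$.* In either sample, (15) shows that the contrasts with $l>\tau$ are $o(1)$, whereas $R_\tau\ge2c_0$. For $l\le\tau$ we have $C(r,l)=Z_l-(l/\tau)y$, where $y$ does not depend on $l$ and $\|y\|\le CT^{-3a}$. On $\mathcal E$, the values of $\|C(r,l)\|^2-X_l$ at $l$ and at $l^*$ differ by at most

$$CT^{-3a}\sqrt{|l-l^*|\log T/T}.$$

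This is smaller than the gap in Lemma 3. So $l^*$ is the maximizer in both samples, and (11) gives

$$R_r^2=(l^*/r)^2\big(\|z_n\|^2+g_n\big)=(l^*/r)^2\|\tilde z_n\|^2=\tilde R_r^2 .$$

*Times $r>\tau+N$.* It suffices to show that no $l$ with $\tau<l<\tau+N$ is a maximizer in either sample. Put

$$x_r=|A_r|/\sqrt T=\sqrt T\,(r/T-1/2)_+^{\kappa/2}/|\lambda|+O(T^{-1/2}),$$

with $\lambda$ as in Section A.3. Compare such an $l$ with $\tau$, using (6) and (15). Uniformly in $r$, and in both samples,

$$\|C(r,l)\|\le(\tau/r+o(1))\,x_r+\theta(r-\tau)+o(1).\tag{16}$$

If $x_r\le c_0$, then $(r-\tau)/T=O(T^{-1/\kappa})$, and (16) is at most $c_0+o(1)$. On the other hand, $\|C(r,l^*)\|\ge\|C^W(r,l^*)\|\ge2c_0-o(1)$.

If $x_r>c_0$, then $r/T-1/2\ge cT^{-1/\kappa}\gg h$, so $\theta(r-\tau)=o(x_r)$. Thus (16) is at most $(\tau/r+o(1))x_r$. Take $l'=\lfloor(T/2+r)/2\rfloor$, which exceeds $\tau+N$. Since $2^{-\lambda}=-2^{-\kappa/2}$, we have $A_{l'}=-2^{-\kappa/2}A_r+O(1)$. Therefore

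$$\|C(r,l')\|\ge\big(l'/r+2^{-\kappa/2}-o(1)\big)\,x_r,$$

which exceeds (16) for large $T$. This proves that $\tilde R=R$.

**Conclusion.** For large $T$, both $\tilde R=R$ and (14) hold outside an event of probability at most $\epsilon$. By (13),

$$\mathbb E_0\varphi(R)\ge e^{-C(H+\sqrt H)}\big(\mathbb E_1\varphi(R)-\epsilon\big).\qquad∎$$
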